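# Exponential families that are determined by their divergence matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the divergence matrices of an exponential family, relative to one reference measure, determine it among all statistical models, up to sufficiency. We consider the $R_\alpha$ codivergences with $0<\alpha\le1$, which include the $\chi^2$- and the Hellinger codivergence. The answer is exact for full one-parameter families generated by a log-concave density $m$ with $m(-x)\le m(x)$ for large $x$. On the real line, the family is determined if and only if $\int^\infty x^{-3}\log(1/m(x))\,dx$ diverges. On the integers, it is determined if and only if $\liminf_k k^4m(k)^{1/k}=0$. Without shape constraints, we prove sufficient conditions of Carleman type in any dimension and necessary conditions of Krein type in dimension one. Under the sufficient conditions and for $1/2\le\alpha\le1$, convergence of divergence matrices implies convergence of experiments.

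## 1 Introduction

A divergence matrix collects the codivergences between probability measures $P_1,\dots,P_M$ relative to a reference measure $P_0$, much as a Gram matrix collects inner products. Derumigny and Schmidt-Hieber [1] introduced the $R_\alpha$ codivergences and computed them for exponential families. They conclude by asking how the properties of a divergence matrix are linked to those of the underlying measures.

We study the strongest link that one can hope for. Suppose that an arbitrary statistical model has the same divergence matrices as a given exponential family. Must it be that family, up to sufficiency? This is relevant for the multi-point lower bounds on the bias-variance trade-off in [2], which see a model through such matrices. Table 1 of [1] shows that the answer can be negative. The distributions $\mathrm{Pois}(\lambda)$, relative to $\mathrm{Pois}(1)$, have the same $R_\alpha$ matrices as the distributions $\mathcal N((\lambda^\alpha-1)/\alpha,1)$, relative to $\mathcal N(0,1)$.

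We find the exact dividing line for one-parameter families generated by a log-concave density whose right tail is eventually the heavier one. It is the same for all $0<\alpha\le1$. For continuous data it lies near the tail $e^{-x^2/\log x}$, so that the normal family is only just determined. For count data it lies at the much heavier tail $(k!)^{-4}$. On the negative side of the line, we construct a second model explicitly. In contrast to the Poisson example, it is a small perturbation of the given family.

Regarding earlier work, an experiment is determined by its Hellinger transforms of all orders and for all finite subfamilies [3, 4]. Here we only know the Gram matrix of one fixed power of the likelihood ratios. Shanbhag [5] characterized distributions by their Bhattacharyya matrices, but within the class of exponential families, whereas our competing model is unrestricted. Our question amounts to uniqueness of a completely positive factorization [6] of a Hankel kernel. The closest earlier result we know concerns translation-invariant kernels: the Gaussian is extremal among positive, positive definite functions [7, Proposition 4.1]. Its proof uses Hardy's uncertainty principle [8], and our positive results also rest on Phragmén–Lindelöf arguments.

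Several other ideas come from the moment problem. Our conditions parallel those of Carleman and Krein [9]. The contour rotation in Section 4 is the classical way of producing measures with vanishing moments, and the passage from marginals to joint laws is modelled on Petersen's theorem [10].

Section 2 states the results and gives examples. Section 3 proves the sufficient conditions, and Section 4 contains the construction. Section 5 treats sequences of models. The required facts from complex analysis are gathered in Section 6, and the remaining proofs are in the appendix.

*Notation:* We write $e_\theta(x)=e^{\theta x}$ and $\log^+=\max(\log,0)$, with $\log(1/0)=+\infty$. For a function $f$ and a measure $\nu$, $f\nu$ is the measure with $\nu$-density $f$.

## 2 Families determined by their divergence matrices

### 2.1 Framework and definition

Fix $0<\alpha\le1$. For $Q_1,Q_2\ll Q_0$ with likelihood ratios $\ell_j=dQ_j/dQ_0$, set
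$$
R_\alpha(Q_0|Q_1,Q_2)=\frac{\int(\ell_1\ell_2)^\alpha\,dQ_0}{\int\ell_1^\alpha\,dQ_0\int\ell_2^\alpha\,dQ_0}-1,
$$
and set $R_\alpha=+\infty$ if domination fails. The choice $\alpha=1$ gives the $\chi^2$-codivergence. For $\alpha=1/2$ we follow [1] and use the Hellinger codivergence
$$
R_{1/2}(Q_0|Q_1,Q_2)=\frac{\int\sqrt{q_1q_2}}{\int\sqrt{q_1q_0}\int\sqrt{q_2q_0}}-1,
$$
which only requires a positive denominator. In that case, knowing the divergence matrices is the same as knowing all pairwise Hellinger distances.

Let $\mu$ be a probability measure on $\mathbb R^d$, and put $L(\theta)=\int e^{\theta^\top x}\mu(dx)$ and $A=\log L$. Let $\Theta\subset\{L<\infty\}$ be convex, with $0\in\Theta$ and non-empty interior. The family generated by $\mu$ is
$$
P_\theta(dx)=e^{\theta^\top x-A(\theta)}\mu(dx),\qquad\theta\in\Theta.
$$
It is called *full* if $\Theta=\{L<\infty\}$. Every exponential family takes this form after reduction to its sufficient statistic and a shift of the parameter that moves the reference to $0$. As in [1, Proposition 2.7],
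$$
1+R_\alpha(P_0|P_s,P_t)=\frac{L(\alpha s+\alpha t)}{L(\alpha s)L(\alpha t)}\in(0,\infty].\tag{1}
$$

**Definition 2.1.** A family $(Q_\theta)_{\theta\in\Theta}$ of probability measures on any measurable space is a *version* of $(P_\theta)$ if there is a random vector $T$ such that $Q_\theta=e^{\theta^\top T-A(\theta)}Q_0$ for all $\theta\in\Theta$. The family $(P_\theta)$ is *determined at order $\alpha$* if every family with
$$
R_\alpha(Q_0|Q_s,Q_t)=R_\alpha(P_0|P_s,P_t)\quad\text{for all }s,t\in\Theta\tag{2}
$$
is a version of it.

In a version, $T$ is sufficient and has law $P_\theta$ under $Q_\theta$. Conversely, equivalent experiments have the same joint laws of likelihood ratios, and so any experiment equivalent to $(P_\theta)$ is a version. Being a version is thus the same as equivalence in the sense of Le Cam.

### 2.2 Main results

A density $m$ on $\mathbb Z$ is log-concave if its support is an interval and $m(k)^2\ge m(k-1)m(k+1)$ for all $k$.

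**Theorem 2.2.** *Let $\mu$ have a log-concave density $m$ on $\mathbb R$ or on $\mathbb Z$, with $m(-x)\le m(x)$ for all large $x$. Assume that $\mu$ is not a point mass, and let $0<\alpha\le1$.*

*(i) On $\mathbb R$, the full family is determined at order $\alpha$ if and only if*
$$
\int_a^\infty\frac{\log(1/m(x))}{x^3}\,dx=\infty\quad\text{for every }a>0.
$$

*(ii) On $\mathbb Z$, the full family is determined at order $\alpha$ if and only if*
$$
\liminf_{k\to\infty}k^4m(k)^{1/k}=0.
$$

The assumption on the tails holds for symmetric densities and for densities supported on a right half-line. The reflection $x\mapsto-x$ covers the opposite ordering.

Theorem 2.2 is deduced in Section A.1 from two results that need no shape constraint. For a law on $\mathbb R$ with everywhere finite $A$, define
$$
\bar A(r)=\max\{A(r),A(-r)\},\qquad I(x)=\sup_{r\ge0}\{rx-\bar A(r)\}.
$$
The function $\bar A$ is convex, non-negative and non-decreasing on $[0,\infty)$. We use two conditions:

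- **(C)** $\displaystyle\int_1^\infty I(x)\,x^{-3}\,dx=\infty$.
- **(Z)** The law is supported on $\mathbb Z$, and $\displaystyle\liminf_{r\to\infty}e^{-r/4}\bar A(r)=0$.

**Theorem 2.3.** *Let $\Theta=\mathbb R^d$. Suppose that under $\mu$ each coordinate either has a law satisfying (C), or is independent of the remaining coordinates and has a law satisfying (Z). Then $(P_\theta)$ is determined at every order $0<\alpha\le1$.*

**Theorem 2.4.** *Let $d=1$ and assume that $\mu$ is not a point mass. In each of the following cases, $(P_\theta)_{\theta\in\Theta}$ is not determined at any order $0<\alpha\le1$:*

*(i) $\Theta\ne\mathbb R$;*

*(ii) the density $m$ of the absolutely continuous part of $\mu$ satisfies $\int_a^\infty x^{-3}\log^+(1/m(x))\,dx<\infty$ for some $a>0$;*

*(iii) $\liminf_{k\to\infty}k^4\mu(\{k\})^{1/k}>0$, where $k$ runs through the integers.*

### 2.3 Examples

Table 1 lists some consequences.

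| Generating distribution | Is the full family determined? |
|---|---|
| Bernoulli, binomial, or any bounded support | yes |
| Normal with known variance | yes |
| $m(x)\propto e^{-\lvert x\rvert^q}$ on $\mathbb R$, $q\ge1$ | if and only if $q\ge2$ |
| Symmetric and log-concave on $\mathbb R$, with $\log(1/m(x))\sim x^2/(\log x)^\gamma$ | if and only if $\gamma\le1$ |
| $m(k)\propto e^{-\lvert k\rvert^q}$ on $\mathbb Z$, $q\ge1$ | if and only if $q>1$ |
| Conway–Maxwell–Poisson, $m(k)\propto(k!)^{-\gamma}$, $\gamma>0$ | if and only if $\gamma>4$ |
| Poisson | no |
| Exponential; Gamma or negative binomial with fixed shape | no |

*Table 1: The answers hold for every order $0<\alpha\le1$.*

The rows with exponent $q$ show that the tail decay alone does not decide the question. For $1<q<2$, the same tails give a determined family on $\mathbb Z$ and an undetermined one on $\mathbb R$.

A product family with an undetermined factor is undetermined. Indeed, by the product formula [1, Proposition 2.6], one can replace that factor by the model constructed in Section 4. Together with Theorem 2.3, this settles all the product families in Table 1 of [1].

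The results also bear on the data-processing inequality [1, Theorem 4.1]. Let $\alpha=1$ and $\Theta=\mathbb R$, and suppose that $(Q_\theta)$ satisfies (2) without being a version. Then neither family is the image of the other under a Markov kernel. Otherwise, each output likelihood ratio would be a conditional expectation of the input likelihood ratio with the same finite second moment. The two would then coincide, and $(Q_\theta)$ would be a version.

## 3 Positive factorizations

In this section $\Theta=\mathbb R^d$, so that $L$ is finite everywhere.

**Definition 3.1.** A *positive factorization* of $\mu$ is a family $(\Phi_s)_{s\in\mathbb R^d}$ of non-negative functions in $L^2(\nu)$, for some measure $\nu$, such that
$$
\int\Phi_s\Phi_t\,d\nu=L(s+t)\quad\text{for all }s,t.
$$
It is *trivial* if there is a measurable $T$ such that $\Phi_s=\Phi_0e^{s^\top T}$ almost everywhere, for each $s$.

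Consider a family $(Q_\theta)$ with finite codivergences relative to $Q_0$. For $\alpha\ne1/2$, set $\nu=Q_0$ and $\psi_\theta=(dQ_\theta/dQ_0)^\alpha$. For $\alpha=1/2$, let $\nu$ dominate the family and set $\psi_\theta=(dQ_\theta/d\nu)^{1/2}$. Define
$$
\Phi_{\alpha\theta}=\frac{L(\alpha\theta)\,\psi_\theta}{\int\psi_\theta\psi_0\,d\nu}.\tag{3}
$$
In both cases, with the convention $\Phi_0^0=1$,
$$
Q_0=\Phi_0^2\nu,\qquad Q_\theta\propto\Phi_{\alpha\theta}^{1/\alpha}\Phi_0^{2-1/\alpha}\nu,\tag{4}
$$
and
$$
\int\Phi_{\alpha s}\Phi_{\alpha t}\,d\nu=L(\alpha s)L(\alpha t)\big(1+R_\alpha(Q_0|Q_s,Q_t)\big).\tag{5}
$$

**Proposition 3.2.** *Under the assumptions of Theorem 2.3, every positive factorization of $\mu$ is trivial.*

*Proof of Theorem 2.3.* Let $(Q_\theta)$ satisfy (2). If $\alpha=1/2$, the map $\theta\mapsto Q_\theta$ is continuous in Hellinger distance, so a mixture over a countable dense set of parameters provides a dominating measure. By (1) and (5), the functions (3) form a positive factorization. It is trivial by Proposition 3.2, and (4) gives $Q_\theta\propto e^{\theta^\top T}Q_0$. The normalizing constant is $\int\Phi_\theta\Phi_0\,d\nu=L(\theta)$. ∎

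*Proof of Proposition 3.2.* **Step 1: $d=1$.** By uniqueness of the Laplace transform, the functions $e_s$, $s\in\mathbb R$, span a dense subspace of the complex space $L^2(\mu)$. They have the same Gram matrix as the $\Phi_s$. Hence $e_s\mapsto\Phi_s$ extends to a linear isometry $U$ into the complex space $L^2(\nu)$. For $z\in\mathbb C$, put $\Phi_z=Ue_z$. This is an entire $L^2(\nu)$-valued function with $\|\Phi_z\|^2=L(2\operatorname{Re}z)$.

Fix $s\in\mathbb R$ and a measurable $\varphi$ with $|\varphi|\le1$, and consider the entire function
$$
F(z)=\int\varphi\,\Phi_{s+z}\Phi_{s-z}\,d\nu.
$$
For real $z$ both factors are non-negative, so $|F(z)|\le L(2s)$. For general $z=x+iy$, the Cauchy–Schwarz inequality gives
$$
|F(z)|\le\sqrt{L(2s+2x)L(2s-2x)}\le e^{\kappa(|x|)},\qquad\kappa(x):=\bar A(2|s|+2x).
$$

Suppose that (C) holds. Convexity gives $\kappa(x)\le\frac12\bar A(4|s|)+\frac12\bar A(4x)$, and therefore
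$$
\sup_{x\ge0}\{xt-\kappa(x)\}\ge\tfrac12I(t/2)-\tfrac12\bar A(4|s|).
$$
Thus Lemma 6.2(i) applies. If instead (Z) holds, then $e_{z+2\pi i}=e_z$ in $L^2(\mu)$, so $F$ has period $2\pi i$. Moreover $\liminf_{x\to\infty}e^{-x/2}\kappa(x)=0$, and Lemma 6.2(ii) applies.

In either case $F$ is constant. Since $\varphi$ was arbitrary,
$$
\Phi_{s+u}\Phi_{s-u}=\Phi_s^2\quad\text{almost everywhere, for all }s,u\in\mathbb R.
$$
Taking $u=t-s$ shows that $\{\Phi_s>0\}\subset\{\Phi_t>0\}$ up to a null set, so all these sets agree. On this common set, $Y_s=\log(\Phi_s/\Phi_0)$ satisfies $Y_0=0$ and $Y_{s+u}+Y_{s-u}=2Y_s$. Hence $Y_s=sY_1$ for rational $s$. By continuity of $s\mapsto\Phi_s$ in $L^2(\nu)$, we get $\Phi_s=\Phi_0e^{sY_1}$ for all real $s$.

**Step 2: general $d$.** Let $\mathbf v_i$ be the $i$-th unit vector and fix $\theta\in\mathbb R^d$. The functions $\Phi_{\theta+u\mathbf v_i}/\sqrt{L(2\theta)}$, $u\in\mathbb R$, form a positive factorization of the law of the $i$-th coordinate under $P_{2\theta}$.

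This law inherits (C) or (Z) from the $i$-th marginal of $\mu$, whose log-Laplace transform we denote by $A_i$. In case (C), its log-Laplace transform is at most $\frac12A_i(2r)$ plus a constant, by the Cauchy–Schwarz inequality. In case (Z), it equals $A_i(2\theta_i+r)-A_i(2\theta_i)$, by independence. Step 1 therefore yields functions $T_{\theta,i}$ with
$$
\Phi_{\theta+u\mathbf v_i}=\Phi_\theta\,e^{uT_{\theta,i}}.
$$
Moving along coordinate directions shows that all sets $\{\Phi_\theta>0\}$ agree up to null sets. Since $\int\Phi_{\theta+u\mathbf v_i}\Phi_{-u\mathbf v_i}\,d\nu=L(\theta)$ for $u=0$ and $u=\pm1$, we have
$$
\int\big(\cosh(T_{\theta,i}-T_{0,i})-1\big)\Phi_\theta\Phi_0\,d\nu=0.
$$
So $T_{\theta,i}=T_{0,i}$ almost everywhere on the common set. Changing one coordinate at a time gives $\Phi_\theta=\Phi_0\exp(\sum_i\theta_iT_{0,i})$. ∎

## 4 Construction of a second model with the same divergence matrices

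In this section $d=1$. For $b\in L^2(\mu)$ and $f$ with $bf\in L^1(\mu)$, define the Volterra operator
$$
Vf(x)=b(x)\int_{(x,\infty)}b(t)f(t)\,\mu(dt).
$$
The idea is to split each observation $x$ into two, and to replace $e_\theta$ by $e_\theta\pm\sigma Ve_\theta$ on the two copies. The weights of the copies can be chosen so that all inner products are preserved exactly.

**Proposition 4.1.** *Let $b\in L^2(\mu)$ be real-valued, and assume that $b^2\mu$ is neither zero nor concentrated at one point. Suppose that $be_\theta\in L^1(\mu)$ for all $\theta\in\Theta$, and that for some constant $C$,*
$$
|Ve_\theta(x)|\le Ce^{\theta x}\quad\text{for all }x\in\mathbb R,\ \theta\in\Theta.\tag{6}
$$
*Then $(P_\theta)_{\theta\in\Theta}$ is not determined at any order $0<\alpha\le1$.*

*Proof.* We may assume that $\int b^2d\mu=1$ and $C\ge1$. Set
$$
B(x)=\int_{(-\infty,x)}b^2\,d\mu,\qquad p(x)=B(x)\,b(x)^2\mu(\{x\}).
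$$
Both functions take values in $[0,1]$. If $bf,bg\in L^1(\mu)$, Fubini's theorem gives
$$
\int Vf\,Vg\,d\mu=\iint B(t\wedge t')\,(bf)(t)\,(bg)(t')\,\mu(dt)\mu(dt').
$$
Splitting the double integral into $t<t'$, $t>t'$ and $t=t'$, we obtain
$$
\int\big(Vf\,Vg-B\,(f\,Vg+g\,Vf)-p\,fg\big)\,d\mu=0,\tag{7}
$$
where each term is integrable.

Let $0<\varepsilon\le1/(8C^2)$ and $\sigma(x)=\sqrt{\varepsilon/(1-\varepsilon p(x))}$, so that $\sigma\le1/(2C)$. On $\mathbb R\times\{+,-\}$, define
$$
\nu(dx,\pm)=(1-\varepsilon p(x))\,\frac{1\mp B(x)\sigma(x)}2\,\mu(dx),\qquad
\Phi_\theta(x,\pm)=e^{\theta x}\pm\sigma(x)Ve_\theta(x).
$$
By (6), we have $\frac12e^{\theta x}\le\Phi_\theta(x,\pm)\le\frac32e^{\theta x}$. Summing over the two signs gives
$$
\sum_\pm(1-\varepsilon p)\frac{1\mp B\sigma}2\,(f\pm\sigma Vf)(g\pm\sigma Vg)
=fg+\varepsilon\big(Vf\,Vg-B(f\,Vg+g\,Vf)-p\,fg\big).
$$
With $f=e_s$ and $g=e_t$, identity (7) therefore yields
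$$
\int\Phi_s\Phi_t\,d\nu=L(s+t)\in(0,\infty]\quad\text{for all }s,t\in\Theta.\tag{8}
$$

Note that $\alpha\Theta\subset\Theta$. Define probability measures by $Q_0=\Phi_0^2\nu$ and
$$
\frac{dQ_\theta}{dQ_0}\propto\Big(\frac{\Phi_{\alpha\theta}}{\Phi_0}\Big)^{1/\alpha}.
$$
The right-hand side is at most $3^{1/\alpha}e^{\theta x}$, so it can be normalized. The normalizing constants cancel in $R_\alpha$, and (8) and (1) show that (2) holds.

Suppose that $(Q_\theta)$ is a version, with statistic $T$. Then $\Phi_\theta$ is a constant multiple of $\Phi_0e^{\theta T}$ for each $\theta\in\alpha\Theta$. Integrating against $\Phi_0$ shows that the constant is one. Both signs have positive weight under $\nu$, and both sides are continuous in $\theta$ on the interior of $\alpha\Theta$. Hence, for $\mu$-almost every $x$ and all $\theta$ in this open interval,
$$
\Phi_0(x,+)\,e^{\theta T(x,+)}+\Phi_0(x,-)\,e^{\theta T(x,-)}=\Phi_\theta(x,+)+\Phi_\theta(x,-)=2e^{\theta x}.
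$$
Distinct exponentials are linearly independent and the coefficients are positive, so $T(x,\pm)=x$. It follows that $Ve_\theta(x)=e^{\theta x}Ve_0(x)$.

If $b(x)\neq0$, this says that $\int_{(x,\infty)}b(t)e^{\theta(t-x)}\mu(dt)$ is constant in $\theta$ on an open interval. By uniqueness of the Laplace transform, $b\mu$ vanishes on $(x,\infty)$. As this holds for $b^2\mu$-almost every $x$, the measure $b^2\mu$ is a point mass, a contradiction. ∎

Since $|\Phi_\theta/e_\theta-1|\le C\sqrt{2\varepsilon}$, the perturbation can be made arbitrarily small, uniformly in the observation and in the parameter.

*Proof of Theorem 2.4.* In each case we exhibit a function $b$ as in Proposition 4.1.

**(i)** After a reflection if necessary, $\Theta\subset(-\infty,\theta^*]$ for some $\theta^*\ge0$. Let $b$ be the indicator of an interval $[-a,a]$ that contains two points of the support of $\mu$ in its interior. Then (6) holds with $C=e^{2a\theta^*}$.

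In view of (i), we assume $\Theta=\mathbb R$ from now on. Then $be_\theta\in L^1(\mu)$ for every $b\in L^2(\mu)$.

**(ii)** Let $w(\xi)=\min\{1,m(a+\sqrt\xi)\}$ for $\xi>0$, and $w(\xi)=1$ for $\xi\le0$. Then
$$
\int_{\mathbb R}\frac{\log(1/w(\xi))}{1+\xi^2}\,d\xi=\int_0^\infty\log^+\Big(\frac1{m(a+t)}\Big)\frac{2t\,dt}{1+t^4}<\infty.
$$
By Lemma 6.1(ii), there is an analytic function $O$ on the upper half-plane with $|O|\le1$ and boundary modulus $w$. On the quadrant $\{\operatorname{Re}z>a,\ \operatorname{Im}z>0\}$, set
$$
h(z)=O\big((z-a)^2\big)\exp\big(-e^{-3\pi i/8}(z-a)^{3/2}\big).
$$
With $c=\cos(3\pi/8)>0$, we have $|h(z)|\le e^{-c|z-a|^{3/2}}$. The boundary values of $h$ on $(a,\infty)$ satisfy $0<|h|\le m$ almost everywhere.

Let $x>a$, $\theta\in\mathbb R$ and $\eta>0$. The decay of $h$ allows us to rotate the contour:
$$
\int_x^\infty h(t+i\eta)\,e^{\theta(t+i\eta)}\,dt=i\int_\eta^\infty h(x+i\tau)\,e^{\theta(x+i\tau)}\,d\tau.
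$$
Letting $\eta\downarrow0$, dominated convergence gives
$$
\Big|\int_x^\infty h(t)e^{\theta t}\,dt\Big|\le e^{\theta x}\int_0^\infty e^{-c\tau^{3/2}}\,d\tau.\tag{9}
$$

Let $\beta$ be one of $\operatorname{Re}h$ and $\operatorname{Im}h$ that does not vanish almost everywhere on $(a,\infty)$. Choose a Lebesgue null set $N$ that carries the singular part of $\mu$ and outside which $0<|h|\le m$ on $(a,\infty)$. Put $b=\beta/m$ on $(a,\infty)\setminus N$, and $b=0$ elsewhere. Then $|b|\le1$, and $b\mu$ has Lebesgue density $\beta\mathbf 1_{(a,\infty)}$. Thus $b^2\mu$ is non-zero and has no atoms, and (9) implies (6).

**(iii)** Write $m_k=\mu(\{k\})$. Since $k!\ge(k/e)^k$, there are $c>0$ and $k_0\ge1$ such that $m_k\ge c^k/(k!)^4$ for $k\ge k_0$. Let $\gamma=\sqrt{c/2}$ and $\beta_k=(-\gamma)^k/(2k)!$. Put $b(k)=\beta_k/m_k$ at the integers $k\ge k_0$, and $b=0$ elsewhere. As $(2k)!\ge(k!)^2$, we have $\beta_k^2/m_k\le2^{-k}$, so that $b\in L^2(\mu)$.

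With $u^2=\gamma e^\theta$, the terms $\beta_je^{\theta j}$ are those of the Taylor series of $\cos u$. Taylor's theorem gives $|\sum_{j\ge k}\beta_je^{\theta j}|\le u^{2k}/(2k)!=|\beta_k|e^{\theta k}$. Hence, for $k\ge k_0$,
$$
|Ve_\theta(k)|=\frac{|\beta_k|}{m_k}\Big|\sum_{j>k}\beta_je^{\theta j}\Big|\le\frac{2\beta_k^2}{m_k}\,e^{\theta k}\le e^{\theta k},
$$
which is (6). ∎

## 5 Convergence of divergence matrices

In the moment problem, determinacy leads to the method of moments. The analogous statement here says that second moments of powers of the likelihood ratios suffice to identify a limit experiment. It is proved in Section A.2.

**Theorem 5.1.** *Let $1/2\le\alpha\le1$, and let $(P_\theta)_{\theta\in\mathbb R^d}$ satisfy the assumptions of Theorem 2.3. Let $(Q_{n,\theta})_{\theta\in\mathbb R^d}$, $n\ge1$, be arbitrary families of probability measures such that*
$$
R_\alpha(Q_{n,0}|Q_{n,s},Q_{n,t})\to R_\alpha(P_0|P_s,P_t)\quad\text{for all }s,t\in\mathbb R^d.
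$$
*Then, for all $\theta_1,\dots,\theta_M$, the law of $(dQ_{n,\theta_j}/dQ_{n,0})_{j\le M}$ under $Q_{n,0}$ converges weakly to the law of $(dP_{\theta_j}/dP_0)_{j\le M}$ under $P_0$.*

Here $dQ_{n,\theta}/dQ_{n,0}$ is the density of the absolutely continuous part. The limiting likelihood ratios have mean one, so the conclusion is weak convergence of experiments in the sense of Le Cam [3]. No independence or smoothness is assumed. For an undetermined family the conclusion fails, already along a constant sequence. Hence, for the families in Theorem 2.2 and $1/2\le\alpha\le1$, its criteria also decide exactly when this limit theorem holds.

## 6 Facts about analytic functions

The first lemma is standard, see [11, Chapter II].

**Lemma 6.1.** *(i) A bounded analytic function $g\not\equiv0$ on the upper half-plane has non-tangential boundary values almost everywhere, and $\int\log|g(\xi)|\,(1+\xi^2)^{-1}d\xi>-\infty$.*

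*(ii) Let $w:\mathbb R\to[0,1]$ be measurable with $\int\log w(\xi)\,(1+\xi^2)^{-1}d\xi>-\infty$. Then there is an analytic function $O$ on the upper half-plane with $|O|\le1$, whose non-tangential boundary values have modulus $w$ almost everywhere.*

The next lemma is also classical in nature. For quadratic $\kappa$, part (i) is the core of Hardy's theorem [8]. Part (ii) is a form of the Wiman–Heins theorem on functions of order $1/2$ [12]. We give proofs of the forms that we need.

**Lemma 6.2.** *Let $\kappa:[0,\infty)\to[0,\infty)$ be non-decreasing. Let $F$ be entire and bounded on $\mathbb R$, with $|F(x+iy)|\le e^{\kappa(|x|)}$ for all real $x,y$. Then $F$ is constant in each of the following cases:*

*(i) $\int_1^\infty\kappa^*(t)\,t^{-3}\,dt=\infty$, where $\kappa^*(t)=\sup_{x\ge0}\{xt-\kappa(x)\}$;*

*(ii) $F$ has period $2\pi i$, and $\liminf_{x\to\infty}e^{-x/2}\kappa(x)=0$.*

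*Proof.* Let $K\ge1$ bound $|F|$ on the real and the imaginary axis.

(i) For $\omega\in\{\pm1,\pm i\}$, let
$$
G_\omega(w)=\int_0^{\omega\infty}F(z)e^{-zw}\,dz.
$$
This function is analytic on the half-plane $\operatorname{Re}(\omega w)>0$, where $|G_\omega(w)|\le K/\operatorname{Re}(\omega w)$. On the first quadrant, set $H=G_1-G_{-i}$. For $X\ge0$, the function $F$ is bounded on the strip $0\le\operatorname{Re}z\le X$, and Cauchy's theorem gives
$$
H(w)=\int_X^{\infty}F(z)e^{-zw}\,dz-\int_X^{X-i\infty}F(z)e^{-zw}\,dz.
$$
If $\operatorname{Re}w\ge1$ and $\operatorname{Im}w\ge1$, it follows that $|H(w)|\le(K+1)e^{\kappa(X)-X\operatorname{Re}w}$. Optimizing over $X$ gives $|H(w)|\le(K+1)e^{-\kappa^*(\operatorname{Re}w)}$.

Thus $g(\zeta)=H(1+i+\sqrt\zeta)$ is bounded and analytic on the upper half-plane, and $|g(\xi)|\le(K+1)e^{-\kappa^*(\sqrt\xi)}$ for $\xi>0$. Since
$$
\int_1^\infty\kappa^*(\sqrt\xi)\,\xi^{-2}\,d\xi=2\int_1^\infty\kappa^*(t)\,t^{-3}\,dt=\infty,
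$$
Lemma 6.1(i) forces $H\equiv0$.

The same argument applies to $F(-z)$, $\overline{F(\bar z)}$ and $\overline{F(-\bar z)}$. Hence the four functions $G_\omega$ agree on all overlaps. They define an analytic function $G$ on $\mathbb C\setminus\{0\}$ with $|wG(w)|\le\sqrt2K$. By Liouville's theorem, $G(w)=c/w$ for a constant $c$. Uniqueness of the Laplace transform gives $F\equiv c$.

(ii) Consider the rectangle $|\operatorname{Re}z|<X$, $0<\operatorname{Im}z<2\pi$. On it, define
$$
v_X(z)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta},\qquad\zeta=e^{(z-X)/2}.
$$
The point $\zeta$ lies in the upper half of the unit disc. So $v_X$ is harmonic and non-negative, with boundary value $1$ on the right side of the rectangle. By periodicity, $|F|\le K$ on both horizontal sides. The maximum principle gives
$$
\log|F(z)|\le\log K+\kappa(X)\big(v_X(z)+v_X(-\bar z)\big).
$$
For fixed $z$, the bracket is $O(e^{-X/2})$. Letting $X\to\infty$ along a suitable sequence shows that $|F|\le K$ on the strip, and hence on $\mathbb C$. So $F$ is constant. ∎

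## 7 Conclusion

Whether an exponential family can be recovered from its divergence matrices is a determinacy question of the same kind as the moment problem. For log-concave generating densities with ordered tails, we obtained exact criteria on $\mathbb R$ and on $\mathbb Z$, and they do not depend on the order $\alpha$.

Our conditions leave a gap for irregular generating measures, and for log-concave densities whose two tails change order infinitely often. In several dimensions we have sufficient conditions and a result for products, but no general criterion. It would also be interesting to describe all models that share the divergence matrices of an undetermined family.

## Appendix A Proofs

### A.1 Proof of Theorem 2.2

If the support is bounded above, then it is bounded, by the assumption on the tails. In this case $I(x)=\infty$ for large $x$. The family is determined by Theorem 2.3, and the stated criterion holds.

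Otherwise, choose an integer $x_0\ge0$ such that $m(-x)\le m(x)$ and $m(x)>0$ for all $x\ge x_0$. On $[x_0,\infty)$, the function $W=-\log m$ is finite and convex. In the lattice case, all arguments of $m$ and $W$ are integers.

If the slopes of $W$ are bounded above, then $W(x)=O(x)$ and $\Theta\neq\mathbb R$. The family is undetermined by Theorem 2.4(i), and the stated criterion fails. We may therefore assume that the slopes tend to infinity, so that $\Theta=\mathbb R$. If the stated criterion fails, the family is undetermined by Theorem 2.4(ii) or (iii).

For the converse, we compare $I$ with $W$. Given a large $x$, choose $r\ge0$ such that $r+1$ is the slope of a supporting line of $W$ at $x$. Then
$$
m(t)\,e^{(r+1)t}\le m(x)\,e^{(r+1)x}\quad\text{for all }t\ge x_0.
$$
Both the integral and the sum of $e^{-t}$ over $t\ge x_0$ are at most $2$. Using the ordering of the tails, and then the last display at $t=x_0$, we obtain
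$$
e^{\bar A(r)}\le\int e^{r|t|}\,\mu(dt)\le e^{rx_0}+4\,m(x)e^{(r+1)x}\le\Big(\frac1{m(x_0)}+4\Big)m(x)e^{(r+1)x}.
$$
Consequently, for a constant $C$ and all large $x$,
$$
I(x)\ge rx-\bar A(r)\ge W(x)-x-C.\tag{10}
$$
On $\mathbb R$, the criterion in (i) and (10) imply (C), and Theorem 2.3 applies.

On $\mathbb Z$, suppose that (Z) fails. Then $\bar A(r)\ge ce^{r/4}-C'$ for all $r\ge0$, with constants $c>0$ and $C'$. Hence
$$
I(k)\le\sup_{r\in\mathbb R}\{rk-ce^{r/4}\}+C'=4k\log k+O(k).
$$
By (10), $W(k)\le4k\log k+O(k)$, which means that $\liminf_kk^4m(k)^{1/k}>0$. So the criterion in (ii) implies (Z), and Theorem 2.3 applies again. ∎

### A.2 Proof of Theorem 5.1

Let $S\subset\mathbb R^d$ be countable and dense, and let it contain $0$ and $s_j=\alpha\theta_j$, $j\le M$. For $s\in S$, define $\Phi_{n,s}\in L^2(\nu_n)$ from $(Q_{n,\theta})$ as in (3). For $\alpha=1/2$, the measure $\nu_n$ only has to dominate countably many measures. For the finitely many $n$ at which $R_\alpha(Q_{n,0}|Q_{n,s/\alpha},Q_{n,s/\alpha})$ is infinite, set $\Phi_{n,s}=0$. By (5),
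$$
\int\Phi_{n,s}\Phi_{n,t}\,d\nu_n\to L(s+t)\quad\text{for }s,t\in S.
$$

Choose $c_s>0$ with $\sum_sc_s\sup_n\|\Phi_{n,s}\|^2<\infty$, and put $D_n^2=\sum_sc_s\Phi_{n,s}^2$. Let $\lambda_n$ be the image of $D_n^2\nu_n$ under the map $(\Phi_{n,s}/D_n)_{s\in S}$. These measures have uniformly bounded mass and live on the compact metrizable space $\prod_{s\in S}[0,c_s^{-1/2}]$. Every subsequence thus has a further subsequence that converges weakly to a finite measure $\lambda$.

The coordinate functions $y_s$ satisfy $\int y_sy_t\,d\lambda=L(s+t)$. Since $L$ is continuous, $s\mapsto y_s$ extends by continuity in $L^2(\lambda)$ to a positive factorization on $\mathbb R^d$. By Proposition 3.2, $y_s=y_0e^{s^\top T}$. Under the probability measure $y_0^2\lambda$, the vector $T$ has Laplace transform $L$, and hence law $\mu$.

For a bounded continuous function $g$ on $\mathbb R^M$, the function $y_0^2\,g(y_{s_1}/y_0,\dots,y_{s_M}/y_0)$ is continuous once it is set to zero on $\{y_0=0\}$. Its $\lambda_n$-integral is the expectation of $g((\Phi_{n,s_j}/\Phi_{n,0})_j)$ under $Q_{n,0}$. Along the subsequence, $(\Phi_{n,s_j}/\Phi_{n,0})_j$ therefore converges in law to $(e^{s_j^\top T})_j$.

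Finally, by (4), for large $n$,
$$
\frac{dQ_{n,\theta_j}}{dQ_{n,0}}=\frac1{a_{n,j}}\Big(\frac{\Phi_{n,s_j}}{\Phi_{n,0}}\Big)^{1/\alpha},\qquad a_{n,j}=\int y_{s_j}^{1/\alpha}\,y_0^{2-1/\alpha}\,d\lambda_n.
$$
The integrand is continuous because $\alpha\ge1/2$. Hence $a_{n,j}\to\int e^{\theta_j^\top T}y_0^2\,d\lambda=L(\theta_j)$, and the likelihood ratios converge jointly in law to $(e^{\theta_j^\top T-A(\theta_j)})_j$. This limit law does not depend on the subsequence, which proves the theorem. ∎
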